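\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{\kappa_\partial}

\title{Valley Dimension: The Minimax Regret of\\ Black-box Optimization under Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expensive objective often obeys a partial differential equation (PDE) whose boundary conditions are unknown and whose source can be sampled cheaply. We ask what such an equation is worth for optimization. Consider any nonlinear PDE system, of any order and type, whose source is known up to a fixed tolerance. For all but finitely many tolerances, and up to an explicit polynomial budget of source samples, the minimax regret for $s$-smooth objectives is $T^{(s+\kappa)/(2s+\kappa)}$, up to logarithms and an additive $\sqrt T$. Here $\kappa$ is an integer independent of $s$: the largest dimension of a manifold of minimizers that the equation permits. For second-order elliptic equations, including fully nonlinear ones, and $s>4$, we determine the regret exponent at every budget. A single scalar equation can remove any number of dimensions: the $k$-Hessian equation removes exactly $k$ from optimization, although it removes at most one from estimation.
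\end{abstract}

\section{Introduction}

Black-box optimization seeks the minimum of a function from few noisy evaluations. If the function is only known to have smoothness $s$ in dimension $d$, the best cumulative regret after $T$ evaluations is $T^{e(d)}$ up to logarithms \cite{scarlett,liu}, where
\[
e(k)=\frac{s+k}{2s+k}.
\]
This is almost linear in high dimension, so further knowledge is needed.

Phan-Trong, Tran, Shilton and Gupta \cite{pinnbo} proposed to take that knowledge from physics. They posed the problem
\[
\min_{x\in\D} f(x)\quad\text{s.t.}\quad \N[f]=g,
\]
where $\N$ is a known differential operator, the boundary conditions are unknown, and $N$ noisy samples of $g$ are collected before optimization starts. Their algorithm, PINN-BO, is meant for both linear and nonlinear equations. Its analysis uses a linear operator and expresses the gain as an interaction information, whose growth is not determined in general. Two questions remain. How much can a nonlinear equation lower the regret exponent? And when do the PDE samples matter?

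The answers depend on a mechanism that has no counterpart in regression. An equation may leave its solutions hard to estimate and still prevent them from being flat near their minima. We call a manifold of minimizers a \emph{valley}. Our contributions are:
\begin{itemize}
\item For an arbitrary nonlinear system of order $m$ known up to a tolerance, we show that the minimax exponent is $e(\kappa)$, where $\kappa$ is the largest dimension of a valley. This holds for $N\le T^{(2s+d-2m)/(2s+\kappa)}$ (Theorem \ref{thm:general}). Near-optimal sets can be fractal, yet no fractional dimension appears in the exponent.
\item For nonlinear elliptic equations of second order, we find the exponent for every $N$ from $0$ to $\infty$ (Theorem \ref{thm:elliptic}). It involves one more integer, $\kb$, the dimension of valleys on the boundary. PDE samples can improve the exponent if and only if $\kb<\kappa$.
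\item For equations $F(D^2f)=\text{const}$ on convex domains, we identify the number of dimensions saved with the least rank of a positive semidefinite root (Corollary \ref{cor:rank}). Every number from $1$ to $d$ occurs.
\end{itemize}

\section{Related Works}

Most theory for physics-informed learning concerns regression with linear operators. Doum\`eche et al.\ \cite{dbbb} cast it as a kernel method. Brogat-Motte et al.\ \cite{brogat} bound the error in terms of both sample sizes, and ask about minimax optimality and nonlinear operators. The closest work is by Doum\`eche \cite{doumeche}. He shows that a fixed tolerance leaves the regression rate unchanged for all linear and some nonlinear equations. For classes of constant-coefficient elliptic and hyperbolic equations he obtains sharp rates, which correspond to dimension $d-1$ when the equation is exact. Nonlinear equations are covered there only by the lower bound. Optimization behaves differently: a fixed tolerance can lower the exponent, and by more than one dimension. Rates for solving linear elliptic equations from noisy sources with \emph{known} boundary values appear in \cite{lu}.

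Small near-optimal sets are known to reduce regret \cite{ksu,bubeck}. Wang, Balakrishnan and Singh \cite{wbs} obtain local minimax rates around a reference function, under regularity conditions on its level sets. These works take the size of the level sets as given. We determine its worst case over the approximate solutions of an arbitrary equation, with no condition on the level sets.

Several tools are borrowed. The algorithm is phased elimination with misspecified linear models \cite{lsw}, using barycentric spanners \cite{ak}. Applying Vitushkin's covering bound to Taylor polynomials is Yomdin's method \cite{yc}; the new step converts a failure of the resulting bound into an exact valley. Small local approximation spaces for linear elliptic equations appear in \cite{bl}, and \cite{doumeche} assembles local approximations on a Whitney decomposition. We construct such spaces for nonlinear equations.

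\section{Proposed Method}

Let $d\ge2$. The domain $\D\subset\R^d$ is a closed box, or the closure of a bounded connected open set with $C^\infty$ boundary. Write $J^mf(x)=(x,(\partial^\beta f(x))_{|\beta|\le m})$ with $m\ge1$, and let
\[
\N[f](x)=F(J^mf(x)),
\]
where $F$ is any locally Lipschitz function, possibly vector-valued. Fix a non-integer $s>m$, a continuous nominal source $g_0$, and a tolerance $\eta\ge0$. The objective lies in
\[
\F=\{f:\ \|f\|_{C^s(\D)}\le B,\ \ \|\N[f]-g_0\|_\infty\le\eta\}.
\]
We call $g=\N[f]$ the \emph{source} of $f$, and $\|g-g_0\|_\infty$ its \emph{residual}.

The learner first receives $N$ independent uniform points $z_j\in\D$, with noisy values $u_j$ of $g(z_j)$. The case $N=\infty$ means that $g$ is revealed. It then chooses $x_1,\dots,x_T$ adaptively and observes noisy values of $f(x_t)$. All noises are independent standard Gaussians. The minimax regret is
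\[
R^*(T,N)=\inf_{\text{algorithms}}\ \sup_{f\in\F}\ \mathbb E\sum_{t=1}^T\Big(f(x_t)-\min_\D f\Big).
\]

Algorithm \ref{alg} works in phases of accuracy $\eps$. Each phase uses a partition of $\D$ into cells $Q$, each carrying a space $V_Q$ of bounded functions of dimension at most $q$. The partitions and spaces may depend on the PDE data, but not on the evaluations of $f$.

\begin{algorithm}[ht]
\caption{Elimination with local models}\label{alg}
\textbf{Input}: budget $T$, target $\eps_*\in[T^{-1/2},1]$, slack $\Lambda\ge\max(1,B)$, partitions and spaces.
\begin{algorithmic}[1]
\State $\mathcal A\gets\D$. Stop whenever $T$ evaluations have been made.
\For{$\eps=1,\frac12,\frac14,\dots$ with $\eps\ge\eps_*$}
\For{each cell $Q$ meeting $\mathcal A$}
\State Choose at most $q$ points $a_i\in\mathcal A\cap Q$ and functions $|\lambda_i|\le2$ such that $v=\sum_iv(a_i)\lambda_i$ on $\mathcal A\cap Q$ for all $v\in V_Q$.
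\State Average $\lceil8\eps^{-2}\log T\rceil$ evaluations at $a_i$ to get $\bar y_i$. Set $\hat f=\sum_i\bar y_i\lambda_i$ on $\mathcal A\cap Q$.
\EndFor
\State $\mathcal A\gets\{x\in\mathcal A:\hat f(x)\le\inf_{\mathcal A}\hat f+10q\Lambda\eps\}$.
\EndFor
\State Spend the remaining budget at any point of $\mathcal A$.
\end{algorithmic}
\end{algorithm}

The points $a_i$ exist. Take a basis of $V_Q|_{\mathcal A\cap Q}$, maximize its interpolation determinant up to a factor $2$, and apply Cramer's rule.

We use two kinds of model. \emph{Polynomial models} are the polynomials of degree below $s$ on cubes of side about $\eps^{1/s}$. \emph{PDE models} live on larger cubes and are built from the estimate
\begin{equation}\label{eq:ghat}
\hat g(x)=\frac{|\D|}{N}\sum_{j=1}^Nu_j\,\omega_h(x-z_j),\qquad \omega_h=h^{-d}\omega(\cdot/h).
\end{equation}
Here $\omega$ is smooth, even and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$.

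\section{Theoretical Analysis}

We give the definitions, then the key lemmas, then the theorems. \textbf{Complete proofs are in Appendix \ref{app}.} Constants $c,C$ may depend on the fixed data of the problem and on the fixed parameters of a lemma, but not on $T$, $N$ or $f\in\F$. We take $T$ sufficiently large and write $\B(x,r)$ for a ball.

\begin{definition}
A function has a \textbf{$j$-valley} if its set of minimizers over $\D$ contains a nonempty smooth $j$-dimensional manifold. Let $\kappa^\circ(\eta)$ be the largest $j$ such that some $f\in C^\infty(\D)$ with residual strictly below $\eta$ has a $j$-valley, or $0$ if there is no such $f$. The \textbf{valley dimension} is
\[
\kappa=\lim_{\eta'\downarrow\eta}\kappa^\circ(\eta').
\]
A tolerance $\eta>0$ is \textbf{regular} if $\kappa=\kappa^\circ(\eta)$.
\end{definition}

The function $\kappa^\circ$ is nondecreasing with values in $\{0,\dots,d\}$. Hence at most $d$ positive tolerances fail to be regular.

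The next assumption is \emph{not} used in Theorem \ref{thm:general}.

\begin{assumption}\label{ass}
The boundary is smooth, $m=2$, $s>4$, and $F(x,v,p,A)$ is scalar. On a neighbourhood of the set $\{|F-g_0|\le\eta\}$, the function $F$ is $C^\infty$, $\partial F/\partial A$ is positive definite, and $\partial F/\partial v\le0$.
\end{assumption}

Under this assumption we fix $0<\alpha<\min(1,(s-4)/2)$, and let $\F'$ be a sufficiently small neighbourhood of $\F$ in $C^{2+\alpha}(\D)$.

\begin{definition}
Consider all $f\in C^s(\D)$ with residual at most $\eta$, and all $x\in\partial\D$ that minimize $f$ over $\D$. The \textbf{boundary valley dimension} $\kb$ is the largest nullity of the Hessian of $f|_{\partial\D}$ at such a point, or $0$ if there is none.
\end{definition}

\begin{lemma}\label{lem:elim}
Suppose that in every phase, $f$ is uniformly within $\Lambda\eps$ of $V_Q$ on each cell $Q$, and that at most $n$ cells meet $\{f\le\min f+40q\Lambda\eps\}$. Then Algorithm \ref{alg} has expected regret at most $Cq^2\Lambda\,(T\eps_*+n/\eps_*)\log T$.
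\end{lemma}

The main geometric step bounds $n$. It makes no reference to an equation.

\begin{lemma}\label{lem:valley}
Fix an integer $0\le k<d$ and $\theta>0$. Every $f$ with $\|f\|_{C^s}\le B$ satisfies at least one of the following.
\begin{enumerate}
\item[(a)] Some $\tilde f\in C^\infty(\D)$ with $\|\tilde f-f\|_{C^m}\le\theta$ has a $(k+1)$-valley.
\item[(b)] For all $0<h\le1$, the set $\{f\le\min f+h^s\}$ is covered by $Ch^{-k}\log^C(e/h)$ balls of radius $h$.
\end{enumerate}
\end{lemma}

\paragraph{Proof sketch for Lemma \ref{lem:valley}}
On a small ball, the near-optimal set lies in a sublevel set of a Taylor polynomial. If all its projections to $k+1$ coordinates are small, it is covered like a $k$-dimensional set. Otherwise we minimize over the remaining coordinates. The resulting value function is semialgebraic, so it is smooth with controlled derivatives on a ball that is not too small. Subtracting it creates an exact valley, at a $C^m$ cost that tends to zero because $s>m$.

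\medskip
Three further lemmas serve the elliptic case. The first controls the near-optimal points close to the boundary.

\begin{lemma}\label{lem:bdry}
Under Assumption \ref{ass}, fix $K\ge1$. For $f\in\F$ and $0<t\le1$, the set
\[
\{x\in\D:\operatorname{dist}(x,\partial\D)\le Kt,\ f(x)\le\min f+t^2\}
\]
is covered by $Ct^{-\kb}$ balls of radius $t$.
\end{lemma}

The second supplies the PDE models. They are linear spaces and are accurate to any order, although the equation is nonlinear and the source is rough.

\begin{lemma}\label{lem:model}
Under Assumption \ref{ass}, fix $\beta>0$. Let $\B(x_0,r)\subset\D$ with $r\le c$, and let $\hat g\in C^\alpha(\B(x_0,r))$. There is a space $V$ of dimension at most $\log^C(1/r)$ with the following property. Every $\tilde f\in\F'$ with $\N[\tilde f]=\hat g$ on $\B(x_0,r)$ is uniformly within $Cr^\beta$ of $V$ on $\B(x_0,cr)$.
\end{lemma}

The third accounts for the noise in the PDE data.

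\begin{lemma}\label{lem:source}
Under Assumption \ref{ass}, fix $\delta>0$. Let $f\in\F$, $T^{-1}\le h\le r\le T^{-\delta}$ and $\B(x_0,4r)\subset\D$. Suppose that
\begin{equation}\label{eq:budget}
N\min(h^{d-4},r^{d-4})\ge h^{-2s},
\end{equation}
and define $\hat g$ by \eqref{eq:ghat}. With probability at least $1-T^{-d-2}$, some $\tilde f\in\F'$ satisfies $\N[\tilde f]=\hat g$ on $\B(x_0,r)$ and $\|\tilde f-f\|_\infty\le T^\delta h^s$.
\end{lemma}

To state the lower bounds, put
\begin{equation}\label{eq:E}
\mathcal E(T,N)=\sup_{0<r\le1}\min\big\{r^s,\ (Tr^{\kappa})^{-1/2},\ (Nr^{d-2m})^{-1/2}\big\}.
\end{equation}
The last entry is $\infty$ for $N=0$ and $0$ for $N=\infty$. The three entries limit the depth of a well of width $r$ hidden in a valley. The well must be smooth, must escape the evaluations of $f$, and must escape the PDE samples.

\begin{lemma}\label{lem:lower}
Let $B$ be sufficiently large.
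\begin{enumerate}
\item[(a)] If $\eta>0$ is regular and $\kappa\ge1$, then $R^*(T,N)\ge cT\mathcal E(T,N)$.
\item[(b)] Under Assumption \ref{ass}, if $\kb\ge1$, then $R^*(T,N)\ge cT^{e(\kb)}$ for all $N\le\infty$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Arbitrary equations]\label{thm:general}
For every operator $\N$ as above, every $\eta\ge0$, and all $B$ and $N$,
\[
R^*(T,N)\le C\,T^{e(\kappa)}\log^CT .
\]
Conversely, if $\eta>0$ is regular, $\kappa\ge1$, and $B$ is sufficiently large, then
\[
R^*(T,N)\ge c\,T^{e(\kappa)}\qquad\text{for all } N\le N_*:=T^{\frac{2s+d-2m}{2s+\kappa}}.
\]
\end{theorem}

\begin{theorem}[Elliptic equations, every budget]\label{thm:elliptic}
Under Assumption \ref{ass}, let $B$ be sufficiently large. If $\eta>0$ is regular, then uniformly in $0\le N\le\infty$,
\[
\sqrt T+R^*(T,N)=T^{o(1)}\max\big\{T^{e(\kb)},\ T\mathcal E(T,N)\big\}.
\]
If the source is known, that is, if $N=\infty$ or $\eta=0$, then $\sqrt T+R^*(T,N)=T^{e(\kb)+o(1)}$ with no regularity condition on $\eta$.
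\end{theorem}

\begin{remark}
Theorem \ref{thm:general} also holds for a ball of the Mat\'ern RKHS $H^{s+d/2}(\D)$. That space embeds in $C^s$, and the wells in the lower bound have RKHS norm $O(\eps r^{-s})$, like their $C^s$ norm. The regret theorem of \cite{pinnbo} uses a number of PDE samples that stays bounded when the kernel is bounded. In our model such samples cannot change the exponent, since the upper bound of Theorem \ref{thm:general} does not use them.
\end{remark}

\begin{remark}
The threshold $N_*$ is sharp for elliptic equations with $\kb<\kappa$. The first two entries of \eqref{eq:E} are both at least $T^{e(\kappa)-1-o(1)}$ only if $r=T^{-1/(2s+\kappa)+o(1)}$. The third is then equally large only if $N\le N_*T^{o(1)}$.
\end{remark}

\section{Applications}

\subsection{Hessian Equations}

\begin{corollary}\label{cor:rank}
Under Assumption \ref{ass}, let $\D$ be convex, $g_0$ constant, and $\N[f]=F(D^2f)$ with $F$ nondecreasing in the matrix order. Let $1\le k\le d$ and $\eta\ge0$. Suppose that $F(A)=g_0$ for some $A\succeq0$ of rank $k$, and that
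\[
\sup\{F(A'):A'\succeq0,\ \operatorname{rank}A'<k\}<g_0-\eta .
\]
Then $\kappa=\kb=d-k$. For large $B$ and every $N\le\infty$, we have $\sqrt T+R^*(T,N)=\widetilde\Theta(T^{e(d-k)})$.
\end{corollary}

The $k$-Hessian operator $\sigma_k(D^2f)$ is the $k$th elementary symmetric function of the eigenvalues. It is elliptic on the cone $\Gamma_k=\{\sigma_1,\dots,\sigma_k>0\}$ and vanishes on its boundary \cite{cns}. The corollary applies to $F=\sigma_k\mathbf 1_{\Gamma_k}$ with $g_0=1$ and $0\le\eta<1$. So this equation saves exactly $k$ dimensions, from one for Poisson's equation to all $d$ for the Monge--Amp\`ere equation. Likewise, the special Lagrangian equation $\sum_i\arctan\lambda_i(D^2f)=\Theta$ saves exactly $k$ when $(k-1)\pi/2<\Theta<k\pi/2$.

Estimation does not share this gain. Place the wells of Lemma \ref{lem:lower}(b) over the whole boundary. The same divergence calculation then shows that estimating $f$ in the sup norm has error at least $cT^{-s/(2s+d-1)}$, even with a known source.

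\subsection{Steady-State Temperature}

Take $\N=\Delta$, the heat conduction operator used in \cite{pinnbo}, on a smooth planar domain with $g_0=0$, $\eta>0$ and $s>4$. Constant functions give $\kappa=2$ and $\kb=1$, and every $\eta>0$ is regular. Up to a factor $T^{o(1)}$,
\[
R^*(T,N)=\begin{cases}
T^{(s+2)/(2s+2)}, & N\le T^{(s-1)/(s+1)},\\
T^{3/4}N^{-1/4}, & T^{(s-1)/(s+1)}\le N\le T^{(2s-1)/(2s+1)},\\
T^{(s+1)/(2s+1)}, & N\ge T^{(2s-1)/(2s+1)}.
\end{cases}
\]
The same formula holds for the minimal surface operator.

\subsection{Synthetic Benchmark Functions}

The synthetic equations in \cite{pinnbo} have order one. A smooth function can be made constant near an interior minimizer by a perturbation that is small in $C^1$. Hence $\kappa=d$ at every $\eta>0$, for any first-order equation having such a solution.

Exact knowledge can behave very differently. For the Rastrigin operator $x\cdot\nabla f-f$ on a box centred at $0$, two solutions differ by a $1$-homogeneous $C^1$ function, which is linear. Lemma \ref{lem:elim} with a single cell gives $R^*(T,\infty)=O(\sqrt T\log T)$. Thus some limit on $N$ is necessary in Theorem \ref{thm:general}.

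\section{Conclusion}

With moderate amounts of PDE data, an equation lowers the regret exponent exactly to the extent that it forbids valleys. For elliptic equations, further data remove the cost of interior valleys at an explicit rate, and the cost of boundary valleys remains. The results are information-theoretic: the constants depend on $d$, and we claim nothing about running time or neural network training. When the relevant dimension is zero, we bound the regret only from above. Exceptional tolerances, and general non-elliptic equations with $N>N_*$, remain open.

\appendix
\section{Proofs of Theoretical Results}\label{app}

All cutoff functions are smooth with values in $[0,1]$.

\subsection{Proof of Lemma \ref{lem:elim}}

The algorithm forms at most $T$ averages. Each has error above $\eps$ with conditional probability at most $2T^{-4}$, so these events contribute $O(1)$ to the regret. When none occurs, compare $f$ with its approximation in $V_Q$ to get
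\[
|\hat f-f|\le\Lambda\eps+2q(\Lambda\eps+\eps)\le5q\Lambda\eps\quad\text{on }\mathcal A.
\]
Thus minimizers survive, and every survivor has gap at most $20q\Lambda\eps$. Points active at the start of phase $\eps$ have gap at most $40q\Lambda\eps$; in the first phase this follows from $\Lambda\ge B$. The phase therefore costs at most $nq\lceil8\eps^{-2}\log T\rceil\cdot40q\Lambda\eps$. Sum over the phases, and add $40q\Lambda\eps_*T$ for the last line. \qed

\subsection{Proof of Lemma \ref{lem:valley}}

Call a set or function \emph{tame} if it belongs to a fixed semialgebraic family depending only on $d,s,m$. The real parameters of the family are unrestricted. We use these standard facts \cite{bcr}.
\begin{itemize}
\item Objects defined from tame ones by a fixed first-order formula are tame.
\item Tame sets have boundedly many components, and their boundaries have volume zero.
\item A tame function is $C^\infty$ on a tame open subset of full measure in its domain. On each line it has boundedly many intervals of monotonicity.
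\item A semialgebraic set that projects onto a $j$-dimensional ball contains a smooth $j$-dimensional manifold.
\end{itemize}

\textbf{We need two auxiliary lemmas.} Both are of a classical type \cite{yc}, and we include the short proofs. Let $\pi_I$ denote projection onto the coordinates in $I$.

\begin{lemma}\label{lem:vit}
Let $S\subset[-1,1]^n$ be compact and tame, and let $0<\rho\le1$. In some grid of mesh $\rho$, the number of closed cubes meeting $S$ is at most $C\sum_{I\subset\{1,\dots,n\}}\rho^{-|I|}\operatorname{vol}(\pi_IS)$, where the term $I=\emptyset$ is $1$.
\end{lemma}
\begin{proof}
In each cube meeting $S$, choose a face of least dimension that meets $S$, allowing the cube itself. Let $H$ be its affine hull. Since $S$ misses the relative boundary of the face, the relative interior contains a whole component of $S\cap H$. Each such component is chosen by at most $2^n$ cubes, and each $H$ has boundedly many components. Under a uniform random shift, the expected number of grid planes that fix the coordinates in $I$ and meet $S$ is $\rho^{-|I|}\operatorname{vol}(\pi_IS)$.
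\end{proof}

\begin{lemma}\label{lem:smooth}
Let $Y\subset[-1,1]^j$ have volume at least $\lambda\in(0,1]$, and let $v:Y\to[-M,M]$ be tame. Then $Y$ contains a ball of radius $c\lambda$ on which $v$ is $C^\infty$ and $|\partial^\beta v|\le CM\lambda^{-|\beta|}$ for $|\beta|\le m$.
\end{lemma}
\begin{proof}
Start from a tame open set of full measure on which $v$ is smooth. If a smooth tame function is bounded by $M'$ on such a set, integration along coordinate lines bounds the $L^1$ norm of each partial derivative by $CM'$. By Markov's inequality, we can delete a tame relatively closed set, whose volume is a small fraction of $\lambda$, so that these derivatives are below $C'M'/\lambda$. After $m$ rounds we have a tame open set $U$ of volume at least $\lambda/2$ on which all the bounds hold.

By Lemma \ref{lem:vit}, in some grid of mesh $\rho=c\lambda$ the cubes meeting $\partial U$ have total volume at most $C\rho<\lambda/2$. Some cube therefore meets $U$ but not $\partial U$, and it lies in $U$.
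\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:valley}]
Normalize $\min_\D f=0$, and extend $f$ to $\R^d$ with $C^s$ norm at most $CB$. Suppose that (a) fails, and put $\tau=(s-m)/(2dm)$. We claim that for all $r$ up to a constant $\bar r<1$:
\begin{equation}\label{eq:step}
\begin{gathered}
\text{the part of }\{x\in\D:f\le r^s\}\text{ in any ball of radius }r\\
\text{is covered by }C_1r^{-\tau k}\text{ balls of radius }r^{1+\tau}.
\end{gathered}
\end{equation}
If $\partial\D$ is smooth, work in one of finitely many charts that flatten it. This changes lengths and norms by bounded factors. So we may assume that $\D$ is locally a box and that the ball is centred at $0$.

Let $P(\xi)$ be the Taylor polynomial of $r^{-s}f(r\xi)$ of degree $\lfloor s\rfloor$. On $|\xi|\le5$ the two functions differ by at most $K-1$ in $C^m$, for a constant $K$. Define the tame sets
\[
E=\{\xi:|\xi|\le5,\ r\xi\in\D\},\qquad S=\{\xi\in E:|\xi|\le1,\ P(\xi)\le K\}.
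\]
Then $P\ge-K$ on $E$, and $rS$ contains the set to be covered. Put $\rho=r^\tau$ and $\lambda=\rho^d$.

Suppose first that $\operatorname{vol}(\pi_IS)<\lambda$ whenever $|I|=k+1$. Then $\operatorname{vol}(\pi_IS)\le C\rho^d$ for all $|I|>k$. Lemma \ref{lem:vit} covers $S$ by $C\rho^{-k}$ cubes of side $\rho$, which gives \eqref{eq:step}.

Otherwise write $\xi=(y,z)$ with $y\in\R^{k+1}$, where the $y$-projection $Y$ of $S$ has volume at least $\lambda$. The variable $z$ is absent if $k+1=d$. For $y\in Y$ set
\[
v(y)=\min\{P(y,z)+K|z|^2:\ (y,z)\in E,\ |z|\le3\}.
\]
This function is tame, with $-K\le v\le2K$. Every minimizing $z$ satisfies $K|z|^2=v-P\le3K$, so $|z|<2$.

Take the ball given by Lemma \ref{lem:smooth}. Let $\psi(y)$ be a cutoff supported in it and equal to $1$ on the concentric ball $Y'$ of half the radius. Let $\chi(z)$ be a cutoff supported in $|z|<3$ and equal to $1$ on $|z|\le2$. The function
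\[
w=\psi(y)\chi(z)\big(K|z|^2-v(y)-K\big)
\]
is smooth, and $\|w\|_{C^m}\le C\lambda^{-m}$. On $E$,
\[
P+w=(1-\psi\chi)P+\psi\chi\,\big(P+K|z|^2-v-K\big)\ \ge\ -K .
\]
Equality holds at every $(y,z)$ with $y\in Y'$ and $z$ minimizing. These points form a semialgebraic set projecting onto $Y'$, so they contain a smooth $(k+1)$-dimensional manifold.

Choose a smooth $f_1$ with $\|f_1-f\|_{C^m}\le r^s$, and a cutoff $\zeta$ supported in $|\xi|<5$ and equal to $1$ on $|\xi|\le4$. Put
\[
\tilde f(x)=(1-\zeta(x/r))\,f_1(x)+\zeta(x/r)\,r^s(P+w)(x/r).
\]
Then $\tilde f\ge-Kr^s$ on all of $\D$, with equality on a $(k+1)$-dimensional manifold. Moreover,
\[
\|\tilde f-f\|_{C^m}\le Cr^{s-m}\lambda^{-m}=Cr^{(s-m)/2}.
\]
For small $\bar r$ this gives (a), a contradiction. Hence \eqref{eq:step} holds.

Now let $h\le\bar r$; larger $h$ are trivial. Put $r_i=h^{(1+\tau)^{-i}}$, and let $\ell$ be the last index with $r_\ell\le\bar r$. Then $r_\ell>\bar r^{1+\tau}$ and $\ell\le C+C\log\log(e/h)$. Cover $\D$ by $C$ balls of radius $r_\ell$, and apply \eqref{eq:step} at $r_\ell,\dots,r_1$. Since $\{f\le h^s\}\subset\{f\le r_i^s\}$, we obtain a cover of $\{f\le h^s\}$ by $CC_1^\ell(r_\ell/h)^k$ balls of radius $h$. This is (b).
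\end{proof}

\subsection{Proof of Lemma \ref{lem:bdry}}

The set $\F\times\partial\D$ is compact when $\F$ carries the $C^2$ topology. It therefore suffices to prove the bound for small $t$, for all $f$ near a given $f_0\in\F$, and in a neighbourhood of a given $x_0\in\partial\D$. If $x_0$ does not minimize $f_0$, the set is locally empty.

Otherwise choose coordinates $(y,z,\nu)$ near $x_0$ such that $\D=\{\nu\ge0\}$, $y\in\R^{\kb}$, and $D_z^2f_0(x_0)$ is positive definite. On a small coordinate box, every nearby $f$ satisfies
\[
D^2f[\xi,\xi]\ge c|\xi_z|^2-C(|\xi_y|^2+\xi_\nu^2).
\]
Let $a=(y,z,\nu)$ and $a'=(y',z',\nu')$ belong to the set. Their midpoint lies in $\D$, so
\[
2t^2\ge f(a)+f(a')-2f\Big(\frac{a+a'}2\Big)\ge c|z-z'|^2-C(|y-y'|^2+t^2).
\]
Thus the part of the set above any $y$-cube of side $t$ has diameter $O(t)$. There are $O(t^{-\kb})$ such cubes. \qed

\subsection{Proof of Lemma \ref{lem:model}}

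Let $p$ be the quadratic Taylor polynomial of $\tilde f$ at $x_0$, and put $w(\xi)=r^{-2}(\tilde f-p)(x_0+r\xi)$. Then $\|w\|_{C^{2+\alpha}(\B(0,1))}\le Cr^\alpha$. Let $\mathbf j=J^2\tilde f(x_0)$ and $a=\partial_AF(\mathbf j)$. The matrix $a$ ranges over a compact set of positive definite matrices. We have
\[
J^2\tilde f(x_0+r\xi)=\mathbf j+Z[w],\qquad Z[w]=(0,0,0,D^2w)+r\,Z_1(\xi,w,\nabla w),
\]
where $Z_1$ is a polynomial of degree at most two with bounded coefficients.

Fix an integer $n\ge\beta/\alpha$, and let $F_n$ be the Taylor polynomial of $F$ at $\mathbf j$ of degree $n$. Put $\Pi[w]=F_n(\mathbf j+Z[w])-a:D^2w$. This is a polynomial of degree at most $2n$ in $(\xi,w,\nabla w,D^2w)$. Since $\|Z[w]\|_{C^\alpha}\le Cr^\alpha$, the equation becomes
\begin{equation}\label{eq:frozen}
a:D^2w=\hat g(x_0+r\,\cdot)-\Pi[w]+O(r^{n\alpha})\quad\text{in }C^\alpha .
\end{equation}
Each nonconstant term of $\Pi$ carries a factor $r$ or is at least quadratic in $Z$. So if $v$ also has $C^{2+\alpha}$ norm $O(r^\alpha)$, then
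\begin{equation}\label{eq:contract}
\|\Pi[w]-\Pi[v]\|_{C^\alpha}\le Cr^\alpha\|w-v\|_{C^{2+\alpha}}.
\end{equation}

We construct radii $\rho_i\ge c$ and spaces $V_i$ for $1\le i\le n$. They are independent of $\tilde f$, $\dim V_i\le\log^C(1/r)$, and $w$ is within $Cr^{i\alpha}$ of $V_i$ in $C^{2+\alpha}(\B(0,\rho_i))$. Start with $V_1=\{0\}$ and $\rho_1=1$.

Given $i<n$, let $v\in V_i$ approximate $w$, and put $\psi=\hat g(x_0+r\,\cdot)-\Pi[v]$. Expand $v$ in a basis of $V_i$. This shows that $\psi$ lies in a space $W_i$, independent of $\tilde f$, of dimension at most $C(1+\dim V_i)^{2n}$. By \eqref{eq:frozen} and \eqref{eq:contract},
\[
\|a:D^2w-\psi\|_{C^\alpha(\B(0,\rho_i))}\le Cr^{(i+1)\alpha}.
\]
Let $G_a:C^\alpha\to C^{2+\alpha}$ solve the Dirichlet problem for $a:D^2$ on $\B(0,\rho_i)$ with zero boundary values. Then $w=G_a\psi+H+O(r^{(i+1)\alpha})$ in $C^{2+\alpha}$, where $H=w-G_a(a:D^2w)$ is bounded and $a:D^2H=0$.

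The function $H$ is harmonic after a linear change of variables. On the ball of radius $\rho_{i+1}=c\rho_i$, it is therefore within $r^{n\alpha}$ in $C^{2+\alpha}$ of a polynomial of degree $C\log(1/r)$.

It remains to remove the dependence of $G_a$ on $a$. Cover the range of $a$ by finitely many small balls. On the ball with centre $a_0$, the series
\[
G_a=G_{a_0}\sum_{l\ge0}\big((a_0-a):D^2G_{a_0}\big)^l
\]
converges geometrically in operator norm. Truncating it at $l\le C\log(1/r)$ gives a polynomial in $a$ with error $r^{n\alpha}$. These polynomials have at most $\log^C(1/r)$ operator coefficients in total. Let $V_{i+1}$ be spanned by the images of $W_i$ under those coefficients, together with the polynomials of degree at most $C\log(1/r)$. Since $\psi$ is bounded in $C^\alpha$, this completes the induction.

Finally, rescale $V_n$ and add the quadratic polynomials. \qed

\subsection{Proof of Lemma \ref{lem:source}}

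We use the following standard elliptic theory here and in the next subsection. Let $f\in C^s$ have residual at most $\eta$, and let $L_f$ be the linearization of $\N$ at $f$. It is uniformly elliptic, with $C^{s-2}$ coefficients and a nonpositive zeroth-order coefficient.
\begin{enumerate}
\item[(E1)] Let $\sigma\in\{2+\alpha,s\}$. The map $v\mapsto(\N[v],v|_{\partial\D})$ is a smooth diffeomorphism from a neighbourhood of $f$ in $C^\sigma(\D)$ onto an open subset of $C^{\sigma-2}(\D)\times C^\sigma(\partial\D)$. This follows from Schauder theory \cite[Ch.~6]{gt} and the inverse function theorem. For $\sigma=2+\alpha$, the neighbourhoods and bounds are uniform over the compact set $\F$.
\item[(E2)] A function in this $C^{2+\alpha}$ neighbourhood, with source in $C^{s-2}$ and smooth boundary values, belongs to $C^s$ \cite[\S11]{adn}.
\item[(E3)] For $1<p<\infty$, the formal adjoint $L_f^*:W^{2,p}\cap W^{1,p}_0\to L^p$ is invertible, uniformly over $\F$. Indeed, its coefficients are H\"older continuous because $s>4$, so it is Fredholm of index zero \cite[Ch.~9]{gt}. It is injective because $L_f$ is surjective. Uniformity follows from compactness of $\F$ in $C^4$.
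\end{enumerate}

We also use Bernstein's inequality. For any fixed $A$ and any bounded deterministic function $k$, with probability at least $1-T^{-A}$,
\begin{equation}\label{eq:bern}
\Big|\frac{|\D|}N\sum_ju_jk(z_j)-\int_\D gk\Big|\le C_A\Big(\frac{\|k\|_2}{\sqrt N}+\frac{\|k\|_\infty}N\Big)\log T .
\end{equation}

\paragraph{Localizing the error}
Extend $g$ to $\R^d$ with bounded $C^{s-2}$ norm. On $\B(x_0,2r)$ we have $\mathbb E\hat g=\omega_h*g$. Taylor's formula gives $\omega_h*g-g=\sum_{i,l}\partial_i\partial_lb_{il}$, where
\[
b_{il}(x)=h^2\int\!\!\int_0^1(1-t)\,y_iy_l\,g(x-thy)\,\omega(y)\,dt\,dy .
\]
The vanishing moments give $\|b_{il}\|_\infty\le Ch^s$, and clearly $\|b_{il}\|_{C^{s-2}}\le Ch^2$. By interpolation, $\|b_{il}\|_{C^\sigma}\le Ch^{s-\sigma}$ for $0\le\sigma\le2+\alpha$.

Let $\Xi=\hat g-\mathbb E\hat g$. By \eqref{eq:budget}, $Nh^d\ge h^{4-2s}$. Apply \eqref{eq:bern} on a polynomially fine net to obtain
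\[
\|\Xi\|_\infty+h\|\nabla\Xi\|_\infty\le Ch^{s-2}\log T .
\]
The net suffices because $\|\Xi\|_{C^2}\le Ch^{-d-2}(1+N^{-1}\sum_j|u_j|)$, which is at most a power of $T$ with probability at least $1-T^{-A}$.

Let $\chi$ be a cutoff equal to $1$ on $\B(x_0,r)$ and supported in $\B(x_0,2r)$. Put
\[
\psi=\sum_{i,l}\partial_i\partial_l(\chi b_{il})+\chi\,\Xi .
\]
Then $g+\psi=\hat g$ on $\B(x_0,r)$. Since $r\ge h$, we have $\|\psi\|_{C^\alpha}\le Ch^{s-2-\alpha}\log T$, which tends to zero. By (E1), some $\tilde f\in\F'$ has source $g+\psi$ and the boundary values of $f$. Let $v$ solve $L_fv=\psi$ with zero boundary values. Our choice of $\alpha$ gives
\[
\|\tilde f-f-v\|_\infty\le C\|\psi\|_{C^\alpha}^2\le Ch^s\log^2T .
\]
Also, $v$ is $1$-Lipschitz for large $T$.

\paragraph{Bounding the linear term}
Fix $x\in\D$, and let $\phi$ be the uniform density on $\D\cap\B(x,h^s)$. Solve $L_f^*\Phi=\phi$ by (E3). The function $\Phi$ is deterministic. For $p$ close enough to $1$,
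\[
\|\Phi\|_{W^{2,1}}\le C\|\phi\|_p\le CT^{\delta/2}.
\]
Integration by parts gives
\[
|v(x)|\le h^s+\Big|\int\psi\Phi\Big|\le h^s+Ch^s\|D^2\Phi\|_1+\Big|\int\chi\,\Xi\,\Phi\Big| .
\]
The last term is the left side of \eqref{eq:bern} with $k=\omega_h*(\chi\Phi)$. Use the embedding $W^{2,1}\subset L^{d/(d-2)}$, read as $L^\infty$ when $d=2$. H\"older's and Young's inequalities give
\[
\|k\|_\infty\le CT^{\delta/2}h^{2-d},\qquad
\|k\|_2\le CT^{\delta/2}\begin{cases}r^{2-d/2},&d\le4,\\ h^{2-d/2},&d\ge4.\end{cases}
\]
By \eqref{eq:budget}, the last term is at most $CT^{\delta/2}h^s\log T$. A union bound over an $h^s$-net of points $x$, with $A$ large, completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

\textbf{We use a standard testing argument in the following form.}

\begin{lemma}\label{lem:test}
Let $f_0,\dots,f_J\in\F$ and $w_j=f_0-f_j$. Suppose that each $w_j$ with $j\ge1$ equals $\eps>0$ at some minimizer of $f_0$, and that $\sum_jw_j^2\le K\eps^2$ on $\D$. Suppose also that
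\[
J\ge16K,\qquad KT\eps^2\le J/8,\qquad N\|\N[f_j]-\N[f_0]\|_2^2\le|\D|/8,
\]
with the convention $\infty\cdot0=0$. Then $R^*(T,N)\ge T\eps/4$.
\end{lemma}
\begin{proof}
Let $\mathbb P_j$ be the law of all observations under $f_j$. The chain rule gives $J^{-1}\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac1{16}+\frac1{16}$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Let $T_j$ count the queries in $\{w_j>\eps/2\}$. A point lies in at most $4K$ of these sets, so
\[
J^{-1}\sum_j\mathbb E_jT_j\le4KT/J+T/4\le T/2 .
\]
Under $f_j$, every other query has gap at least $\eps/2$.
\end{proof}

Fix a cutoff $\phi$ supported in the open unit ball, with $\phi(0)=1$.

\paragraph{Part (a)}
Take a smooth $f_0$ with residual below $\eta$ and a $\kappa$-valley, and let $B\ge\|f_0\|_{C^s}+1$. For a small constant $c_0$ and any $0<r\le1$, the valley contains $J\ge16r^{-\kappa}$ points $a_j$ that are $2c_0r$-separated. Let $\eps$ be $c_1$ times the minimum in \eqref{eq:E}, and put $w_j=\eps\,\phi((\cdot-a_j)/(c_0r))$.

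The supports are disjoint, and $\|w_j\|_{C^s}\le Cc_1$. Since $F$ is locally Lipschitz, $f_j=f_0-w_j$ lies in $\F$ for small $c_1$, and
\[
\|\N[f_j]-\N[f_0]\|_2^2\le C\eps^2r^{d-2m}.
\]
For small $c_1$, Lemma \ref{lem:test} applies with $K=1$. Take the supremum over $r$.

\paragraph{Part (b): an exact valley}
Let $f$ and $x_0\in\partial\D$ attain $\kb$. All functions on $\D$ constructed below have the same source as $f$. The difference of two nearby such functions solves a linear equation $Lw=0$, obtained by averaging the linearization along the segment between them. The operator $L$ is uniformly elliptic, with H\"older coefficients and a nonpositive zeroth-order coefficient.

By (E1), for small $\lambda>0$ there is $f_1\in C^s$ with boundary values $f+\lambda|x-x_0|^4$. The strong maximum principle gives $f_1>f$ except at $x_0$. Hopf's lemma shows that $f_1-f$ has positive inward normal derivative at $x_0$. Thus $x_0$ is the unique minimizer of $f_1$, and $\nabla f_1(x_0)\ne0$. It follows that every function close to $f_1$ in $C^1$ attains its minimum on $\partial\D$.

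Put $\mu=f_1(x_0)$. Choose coordinates $(y,z)$ on $\partial\D$ with $y\in\R^{\kb}$, such that
\[
f_1=\mu+Q(z)+O(|(y,z)|^3)
\]
for a nonnegative quadratic form $Q$. Let $\chi_r$ be a cutoff at scale $r$ equal to $1$ near $x_0$. Let $\varphi_r$ be smooth and within $r^3$ of $f_1$ in $C^3(\partial\D)$. Define
\[
\varphi=(1-\chi_r)\varphi_r+\chi_r\,(\mu+Q(z)-r^3).
\]
Then $\varphi\ge\mu-r^3$, with equality on $\{z=0,\chi_r=1\}$, and $\|\varphi-f_1\|_{C^{2+\alpha}(\partial\D)}\le Cr^{1-\alpha}$. Fix $r$ small. By (E1) and (E2), there is $f_0\in C^s$ near $f_1$ in $C^{2+\alpha}$ with boundary values $\varphi$. It has a $\kb$-valley in $\partial\D$. Let $B\ge\|f_0\|_{C^s}+1$. We now discard $f_1$ and reuse the symbol.

\paragraph{Part (b): wells that leave the source unchanged}
Put $h=T^{-1/(2s+\kb)}$ and $\eps=c_1h^s$. Choose $J\ge ch^{-\kb}$ points $a_j$ of the valley that are $h$-separated. For small $c_1$, (E1) with $\sigma=s$ gives $f_j\in\F$ with the same source and with boundary values $\varphi-\eps\phi((\cdot-a_j)/h)$. We claim that $w_j=f_0-f_j$ satisfies
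\begin{equation}\label{eq:decay}
0\le w_j(x)\le C\eps\,(1+|x-a_j|/h)^{-\gamma},\qquad\gamma=\tfrac34(d-1),
\end{equation}
with $C$ independent of $c_1$.

We have $Lw_j=0$, with bounds on $L$ that are uniform in $j$. The maximum principle gives $w_j\ge0$. Flatten the boundary and make a linear change of variables, so that $a_j=0$, $\D$ is locally $\{x_d\ge0\}$, and the principal part of $L$ at $0$ is $\Delta$. Put
\[
X=x+he_d,\qquad G=X_d/|X|^d,\qquad\Psi=G^{3/4}.
\]
The function $G$ is harmonic, and $|\nabla\log G|^2=X_d^{-2}+d(d-2)|X|^{-2}$. Hence
\[
\Delta\Psi\le-\tfrac3{16}\Psi X_d^{-2},\qquad|\nabla\Psi|\le C\Psi X_d^{-1},\qquad|D^2\Psi|\le C\Psi X_d^{-2}.
\]
For small $h$, it follows that $L\Psi\le-\frac18\Psi X_d^{-2}$ on a fixed small half-ball. Let $\chi$ be a fixed cutoff supported there and equal to $1$ near $0$. Then
\[
L(\chi^2\Psi)\le-\tfrac18\chi^2\Psi X_d^{-2}+C\chi|\nabla\chi|\Psi X_d^{-1}+C\Psi\mathbf 1_{\operatorname{supp}\nabla\chi}\le C.
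\]
The last step uses Young's inequality and the boundedness of $\Psi$ on $\operatorname{supp}\nabla\chi$.

On $\partial\D$ we have $w_j\le C\eps h^\gamma\chi^2\Psi$. The maximum principle with a bounded right side \cite[Thm.~3.7]{gt} gives $w_j\le C\eps h^\gamma(\chi^2\Psi+1)$ on $\D$. Since $\Psi\le|X|^{-\gamma}$, this proves \eqref{eq:decay}.

The points $a_j$ are $h$-separated in the $(d-1)$-dimensional boundary, and $2\gamma>d-1$. Therefore $\sum_jw_j^2\le K\eps^2$ for a constant $K$. Also $T\eps^2=c_1^2h^{-\kb}$, and all the sources agree. Lemma \ref{lem:test} applies for small $c_1$ and gives $R^*\ge cTh^s=cT^{e(\kb)}$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Choose $\eta'>\eta$ with $\kappa^\circ(\eta')=\kappa$. Choose $\theta$ so that every function within $\theta$ of $\F$ in $C^m$ has residual below $\eta'$. If $\kappa<d$, alternative (a) of Lemma \ref{lem:valley} is impossible for $k=\kappa$, so (b) holds. If $\kappa=d$, the bound in (b) is trivial.

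Let $M\ge1$ and $0<h\le1$. Apply this bound at radius $M^{1/s}h$ and subdivide the balls; if that radius exceeds $1$, cover all of $\D$ instead. For every $f\in\F$ we obtain:
\begin{equation}\label{eq:cover}
\{f\le\min f+Mh^s\}\ \text{meets at most}\ CM^dh^{-\kappa}\log^C(e/h)\ \text{cubes of a grid of mesh }h.
\end{equation}

Run Algorithm \ref{alg} with polynomial models and $\eps_*=T^{-s/(2s+\kappa)}$. By Taylor's theorem, $q$ and $\Lambda$ can be taken constant. By \eqref{eq:cover},
\[
n\le C\eps_*^{-\kappa/s}\log^CT=CT\eps_*^2\log^CT .
\]
Lemma \ref{lem:elim} gives the upper bound.

For the lower bound, take $r=T^{-1/(2s+\kappa)}$ in \eqref{eq:E}. When $N\le N_*$, all three entries are at least $r^s$. Apply Lemma \ref{lem:lower}(a). \qed

\subsection{Proof of Theorem \ref{thm:elliptic}}

The lower bounds follow from Lemma \ref{lem:lower}; if $\kappa$ or $\kb$ is zero, the corresponding term is at most $\sqrt T$. For the upper bound, Theorem \ref{thm:general} settles the case $\kappa=0$, so let $\kappa\ge1$. If the source is known, read $\mathcal E=0$, $\hat g=g$ and $\tilde f=f$ below, and omit Lemma \ref{lem:source}.

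Fix $\delta>0$, and put
\[
\eps_*=\max\{T^{-s/(2s+\kb)},\mathcal E(T,N)\},\qquad h_*=\eps_*^{1/s},\qquad r_*=\min\{T^{-\delta},(T\eps_*^2)^{-1/\kappa}\}.
\]
Then
\begin{equation}\label{eq:counts}
h_*^{-\kb}\le T\eps_*^2,\qquad r_*^{-\kappa}\le T^{d\delta}\,T\eps_*^2 .
\end{equation}
For $h_*<r<r_*$, the first two entries of \eqref{eq:E} exceed $\eps_*$, so the third is at most $\eps_*$. By continuity, if $h_*<r_*$, then \eqref{eq:budget} holds with bandwidth $h_*$ for all $r\in[h_*,r_*]$.

\paragraph{The cells}
Take $\beta=1/\delta$ in Lemma \ref{lem:model}, with its constant $c$. Choose $K\ge1$ so that a cube of side $t$ lies in the concentric ball of radius $cKt$. Call the cube \emph{deep} if the concentric ball of radius $4Kt$ lies in $\D$.

Consider a phase $\eps$, and put $h=\eps^{1/s}\ge h_*$. If $h\ge r_*/(2K)$, use polynomial models on cubes of side $h$.

Otherwise start from the dyadic grid of mesh $t_0\in(r_*/(2K),r_*/K]$. Repeatedly subdivide each cube that is not deep and has side at least $2h$. The cells are the final cubes intersected with $\D$, and all final sides are at least $h$. A final cube that is not deep has side below $2h$ and receives a polynomial model. A deep cube of side $t$ receives the space of Lemma \ref{lem:model}, with $r=Kt\in[h_*,r_*]$ and with $\hat g$ of bandwidth $h_*$.

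\paragraph{Accuracy}
At most $T^d$ deep cubes occur over all phases. So with probability at least $1-T^{-2}$, the conclusion of Lemma \ref{lem:source} holds for all of them. On each of them, the model error is then at most
\[
T^\delta h_*^s+Cr_*^{1/\delta}\le2T^\delta\eps .
\]
We may therefore take $\Lambda=2T^\delta$ and $q=\log^CT$. The exceptional event contributes $O(1)$ to the regret.

\paragraph{Counting}
Let $\mathcal Z=\{f\le\min f+40q\Lambda h^s\}$. In a phase with $h\ge r_*/(2K)$, \eqref{eq:cover} shows that $\mathcal Z$ meets at most $T^{2d\delta}r_*^{-\kappa}$ cells. In the other phases, the same bound holds for the cells of side $t_0$.

A cell of side $t<t_0$ has a parent that is not deep, so it lies within $Ct$ of $\partial\D$. Since $h\le T^{-\delta}$ and $s>4$, we have $40q\Lambda h^s\le h^2\le t^2$. By Lemma \ref{lem:bdry}, $\mathcal Z$ meets at most $Ct^{-\kb}$ cells of this side. Summing over dyadic $t\ge h_*$ and using \eqref{eq:counts},
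\[
n\le T^{2d\delta}r_*^{-\kappa}+Ch_*^{-\kb}\log T\le T^{4d\delta}\,T\eps_*^2 .
\]
Lemma \ref{lem:elim} gives $R^*(T,N)\le T^{1+6d\delta}\eps_*$ for large $T$, uniformly in $N$. Since $\delta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:rank}}

Choose $\eta'>\eta$ so that the strict inequality in the hypothesis still holds. Let $f\in C^2$ have residual below $\eta'$. By monotonicity, the positive part of its Hessian satisfies $F((D^2f)_+)\ge F(D^2f)>g_0-\eta'$. So $D^2f$ has at least $k$ positive eigenvalues at every point. In particular, its nullity at an interior minimizer is at most $d-k$.

At a boundary minimizer, the Hessian of $f|_{\partial\D}$ is the restriction of $D^2f$ to the tangent space, plus the inward normal derivative times the second fundamental form. The added term is positive semidefinite, because the point is a minimizer and $\D$ is convex. This Hessian is therefore positive definite on a subspace of dimension $k-1$, and its nullity is at most $d-k$.

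A valley either has an interior point or lies in $\partial\D$. In both cases its tangent space lies in the kernel of the corresponding Hessian. Hence $\kappa,\kb\le d-k$.

Conversely, $f(x)=\frac12(x-x_0)^\top A(x-x_0)$ has residual zero. An interior point $x_0$ gives $\kappa\ge d-k$. A boundary point $x_0$ whose normal lies in the range of $A$ gives $\kb\ge d-k$. The rate follows from the upper bound of Theorem \ref{thm:general} and Lemma \ref{lem:lower}(b). \qed

\end{document}
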